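# Can a Few Qubits Fix the Gauge? Quantum Calibration Turns an All-or-Nothing Threshold into a Staircase

Claude

*Autonomous unpublished manuscript*

## Abstract

A calibration record is written before the task is known, but it can be read afterwards. For a quantum record, that delay matters. In the sparse multi-source model of Xiang and Zhou, we ask how large a task-independent record of the source signs must be for a learner to name $r$ of the $k$ relevant features among $d$. When the data alone are statistically insufficient, a classical record needs order $(k/\lambda)\log d$ bits for every $r$, where $\lambda$ is the signal strength of one source. The best quantum record has $(k/\lambda)(r/k)^{1/t}$ qubits, up to one logarithmic factor. Here $t$ is an explicit integer that decreases as sources are added, so the optimal exponent falls in jumps. The lower bound covers all encodings and measurements and uses no hardness assumption. The upper bound is attained in polynomial time.

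## 1 Introduction

Sources that disagree about a sign convention can hide a signal that each of them carries. Xiang and Zhou [1] model this with $L$ sources that observe one $k$-sparse direction in $\mathbb R^d$ through unknown signs. Without calibration, the problem is sparse PCA. With task-independent metadata about the signs, the learner can reweight the sources and estimate a sparse mean. They measure the value of metadata by the *aligned mass* of these weights.

Such weights are fixed before any downstream data are seen. Task independence does not force this. It restricts what a record may depend on, and leaves open when the record is read. A classical record reads the same at any time. A quantum record can be measured in a way that depends on the data.

A concrete example is a single photon sent in superposition through many devices, each of which either preserves or reverses its phase. The returning state occupies logarithmically many qubits. Measured at once, it says almost nothing about the devices. Stored until the data arrive, it can be compared with the observed features.

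This paper asks how small a calibration record, classical or quantum, can be if the learner must name $r$ relevant features. Let $\lambda$ be the signal strength of one source, and let $t$ be the least integer with $(L\lambda/k)^t\gg d/k$. Under polynomial scaling, and below the statistical threshold of sparse PCA, the answer is

$$
\frac{k\log d}{\lambda}\ \text{ bits},
\qquad\qquad
\frac{k}{\lambda}\Big(\frac rk\Big)^{1/t}\ \text{ qubits}.
$$

The first expression is tight up to constants and the second up to a factor $\log d$. Classically, one feature costs as much as the whole support. With a quantum record it costs about $k^{1-1/t}/\lambda$, and the advantage disappears at $r=k$. We make three contributions:

1. We give a polynomial-time learner that tests the features one after another on the same quantum record, flagging a feature on a $t$-fold coincidence.
2. We bound the power of every $b$-qubit test for weak Gaussian correlation in terms of its false-positive rate. This shows that the integer steps are forced for every encoding.
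3. We deduce an unconditional exponential separation between bits and qubits, and a short record that makes full recovery efficient in the sparse-PCA hard window.

Phase states and hypercontractive bounds on classical messages are standard tools, and exponential separations are known for other communication problems. What is new here is the full trade-off and its matching quantum converse.

## 2 Model, records, and precision

### 2.1 The sparse multi-source model

Let $V$ be uniform on $\mathcal V_{d,k}=\{v\in\{0,\pm k^{-1/2}\}^d:\|v\|_0=k\}$, and let $S$ be its support. Source $\ell$ has an independent factor $a_\ell\sim N(0,1)$, whose sign $\sigma_\ell$ is its gauge. As in [1, Proposition 3], its $s$ samples of signal magnitude $\theta$ reduce to

$$
X_\ell=\sqrt\lambda\,a_\ell V+Z_\ell,\qquad Z_\ell\sim N(0,I_d),\qquad \lambda=\theta^2s.
$$

The discarded within-source contrasts are independent of $(V,a,X)$. The $L\times d$ matrix $X$ has columns

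$$
x_j=\sqrt\lambda\,V_j\,a+z_j\in\mathbb R^L .
$$

We write

$$
\Lambda=L\lambda/k .
$$

Up to a constant, this is the signal-to-noise ratio of one relevant feature under perfect calibration. Logarithms are natural unless a base is shown.

### 2.2 What counts as a calibration record?

Let $E$ be an exogenous design, known to the learner and independent of $(V,a,Z)$. It may include shared randomness.

**Definition 1 (Calibration records).** A *$b$-qubit record* is a system whose state, given $(V,a,Z,E)$, is a density matrix $\omega_{\sigma,E}$ on $\mathbb C^{2^b}$ depending only on $(\sigma,E)$. The learner may apply any measurement chosen as a function of $(X,E)$.

A *classical $b$-bit record* is a random variable $M$ whose conditional law depends only on $(\sigma,E)$ and satisfies

$$
\sum_M\max_\sigma P(M\mid\sigma,E)\le 2^b. \tag{1}
$$

For continuous $M$, the sum is an integral.

Both kinds obey the validity requirement of [1]. Condition (1) includes every string of $b$ bits, and hence every noisy relative-sign graph with at most $b$ edges whose topology is part of $E$. It also includes the outcome of measuring a $b$-qubit record before seeing $X$: a measurement $\{G_M\}$ has $\operatorname{tr}(\omega G_M)\le\operatorname{tr}G_M$, and these traces sum to $2^b$. Source weights computed from a quantum record are therefore classical in this sense.

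### 2.3 Precision: how much of the support a record finds

The learner outputs a set $\widehat S$ of $r$ features, where $1\le r\le k$. Its precision is

$$
\mathrm{Prec}_r=\mathbb E|\widehat S\cap S|/r .
$$

Guessing gives $k/d$. Let $b_{\rm cl}(r)$ and $b_{\rm qu}(r)$ be the least sizes of a classical and a quantum record for which some learner has $\mathrm{Prec}_r\ge1/2$. These definitions place no limit on computation.

## 3 Main results

We first treat classical records. We then construct a quantum record and show that it is nearly optimal. The lower bounds on precision assume

$$
\lambda\le1,\qquad 4\log^2d\le k\le d/2,\qquad L\lambda^2\le k/\log d. \tag{2}
$$

The last condition places the uncalibrated data below the statistical threshold of sparse PCA. All proofs are in Appendix B.

### 3.1 Classical records are all-or-nothing

**Theorem 2 (Classical converse).** Under (2), every learner with a classical $b$-bit record satisfies, for all $r$ and $2\le q\le\log d$,

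$$
\mathrm{Prec}_r\le C\,\frac kd\,d^{1/q}\,2^{q\lambda b/k},
$$

where $C$ is universal.

The bound does not depend on $r$. When $d/k$ is a power of $d$, naming one feature requires $b\gtrsim k\log d/\lambda$.

### 3.2 Coincidences find features with few qubits

Assume that $L$ is even, discarding a source if necessary. Identify $\mathbb R^L$ with $\mathbb C^{L/2}$ by pairing coordinates as real and imaginary parts. Our record is

$$
\psi^{\otimes m},\qquad \psi=\sigma/\sqrt L .
$$

It uses at most $m\lceil\log_2L\rceil$ qubits and depends only on the relative signs.

For a unit vector $u$, let $N_u=\sum_{i=1}^m(uu^*)_i$ be the operator that counts the copies lying along $u$. For $j=1,\dots,d$, the learner sets $u_j=x_j/\|x_j\|$ and measures whether $N_{u_j}\ge t$. If so, it flags $j$. All $d$ tests act on the same register. Appendix A gives the procedure.

**Theorem 3 (Coincidence testing).** Fix an integer $t\ge1$ and $\delta\in(0,1)$. There are $K,c>0$ with the following property. Suppose $d\to\infty$ with

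$$
\lambda\to0,\qquad \Lambda^tk/d\to\infty,\qquad 1\le r\le ck,
$$

and let $m=\lceil K(k/\lambda)(r/k)^{1/t}\rceil$. For all large $d$ and every $V$, the learner returns $\widehat S$ with $|\widehat S\cap S|\ge(1-\delta)r$, with probability at least $1-\delta$. It uses $\mathrm{poly}(L,d)$ gates.

A relevant feature is flagged with probability about $(m\lambda/k)^t$, and an irrelevant one with probability at most about $(m/L)^t$. Each extra coincidence improves the odds by a factor $\Lambda$, and the odds must overcome $d/k$. The main work is to show that the $d$ noncommuting tests do not exhaust the record.

### 3.3 Why no quantum record does much better

The converse rests on an inequality for testing a single column.

**Lemma 4 (Power of a $b$-qubit correlation test).** Let $g,y$ be jointly Gaussian standard vectors in $\mathbb R^L$ with $\mathbb E gy^\top=\rho I$. Let $\omega(g)$ be a density matrix on $\mathbb C^{2^b}$, with $b\ge1$, and let $0\preceq F(y)\preceq I$. Put $P(\rho)=\mathbb E\operatorname{tr}(\omega(g)F(y))$. For every $q\ge2$ and every integer $t\ge1$,

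$$
\frac{P(\rho)+P(-\rho)}2\le P(0)^{1-1/q}\,(1+q^2L\rho^2)^{t-1}+3\,(30b\rho^2)^t .
$$

We expand $P$ as a power series. Its low-order coefficients are limited by the false-positive rate $P(0)$, and its high-order coefficients by the number of qubits. Only even orders contribute, and cutting the series at order $2t$ gives the integer steps.

**Theorem 5 (Quantum converse).** Under (2), every learner with a $b$-qubit record, $b\ge1$, satisfies, for all $r$ and every integer $t\ge1$,

$$
\mathrm{Prec}_r\le C\,\frac kd\,(1+\Lambda\log^2d)^{t-1}+C\,\frac kr\Big(\frac{30\lambda b}k\Big)^t,
$$

where $C$ is universal.

Thus if $t-1$ coincidences fall well short of the odds $d/k$, every scheme must pay for $t$.

### 3.4 The optimal cost is a staircase

**Theorem 6 (Cost of calibration).** Fix $\alpha\in(0,1)$ and $\gamma>0$ with $(1-\alpha)/\gamma\notin\mathbb Z$, and put

$$
t=\lceil(1-\alpha)/\gamma\rceil .
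$$

Suppose $k=d^{\alpha+o(1)}$, $\Lambda=d^{\gamma+o(1)}$, $L\le d^{O(1)}$, and $L\lambda^2\le k/\log d$. Then, for all large $d$ and $1\le r\le k$,

$$
b_{\rm cl}(r)\asymp\frac{k\log d}{\lambda},
\qquad
\frac k\lambda\Big(\frac rk\Big)^{1/t}\lesssim b_{\rm qu}(r)\lesssim\frac k\lambda\Big(\frac rk\Big)^{1/t}\log d .
$$

The implicit constants depend only on the fixed exponents.

The gap becomes exponential when $1/\lambda$ is polylogarithmic.

**Corollary 7 (Exponential separation).** Let $k\sim d/\log d$, $\lambda=\log^{-4}d$, and $L\sim d\log^5d$. A record of $O(\log^5d)$ qubits lets a polynomial-time learner name a relevant feature with probability at least $0.99$. With any classical record of $d\log^2d$ bits, every learner succeeds with probability $O(1/\log d)$, a constant multiple of chance.

### 3.5 Short records in the sparse-PCA hard window

Above the statistical threshold, a few relevant features can be extended to the whole support using uncalibrated data.

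**Theorem 8 (Qubits and search).** Fix $t\ge1$. Suppose $d\to\infty$, $\lambda\to0$, and $k\log d\ll L\lambda^2\le k^2$.

(a) If $\Lambda^tk/d\to\infty$, a polynomial-time learner returns $\pm V$ with probability at least $0.9$ from a record of

$$
O\left(\frac k\lambda\Big(\frac{k\log d}{L\lambda^2}\Big)^{1/t}\log L\right)\ \text{ qubits}.
$$

(b) Suppose some $b$-qubit scheme returns $\pm V$ with probability at least $0.9$, taking time $T$ to sample $E$, encode, and learn. Then a quantum algorithm without calibration achieves $|\langle\widehat V,V\rangle|=1-o(1)$ with probability at least $2/3$, in time $2^{O(\lambda b+1)}(T+\mathrm{poly}(L,d))$.

For $k\ll\sqrt d$, low-degree evidence suggests that sparse PCA in this window needs time $\exp(k^2/(L\lambda^2))$, up to logarithmic factors in the exponent [19]. If this also holds for quantum algorithms, then (b) forces polynomial-time schemes to use $k^2/(L\lambda^3)$ qubits, up to logarithms. Part (a) matches this when $L\lambda\gg d$.

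### 3.6 One record, many tasks

**Remark 9 (Reuse).** In Theorem 3, one task lowers the expected value of $N_\psi$ by $O(r)$. The proof needs only that this value stay above $0.99m$. The same register can therefore serve $o(m/r)$ tasks with common gauges and independent noise, each with the stated guarantee. Here $m/r\asymp\lambda^{-1}(k/r)^{1-1/t}$.

## 4 A worked regime

Take $k=d^{1/2}$, $\lambda=1/d$, and $r=1$, and vary only the number of sources. The table evaluates Theorem 6, omitting logarithms.

| $\log_d L$ | Coincidences $t$ | Bits | Qubits |
|---|---|---|---|
| $(2,\ 5/2)$ | 1 | $d^{3/2}$ | $d$ |
| $(7/4,\ 2)$ | 2 | $d^{3/2}$ | $d^{5/4}$ |
| $(5/3,\ 7/4)$ | 3 | $d^{3/2}$ | $d^{4/3}$ |
| $(13/8,\ 5/3)$ | 4 | $d^{3/2}$ | $d^{11/8}$ |

Additional sources leave the classical exponent unchanged throughout this range. They also leave the quantum exponent unchanged within a row, but lower it abruptly between rows.

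## 5 Related work

The model and the validity requirement come from Xiang and Zhou [1], whose converse concerns source labels without calibration. Azar and Nadler [2] study a related sparse mixture in which some signs are revealed. The classical communication cost of estimating and testing correlation is studied in [3, 4]. Theorem 2 adapts the hypercontractive method used in [4, 6] to feature selection. The extension from seeds in Theorem 8(a) follows the idea of [19].

Phase states give exponential one-way savings for hidden matching [5, 6]. Separations of $n$ qubits against about $2^n$ bits are known for heavy-output generation [7] and for a distributed form of Fourier fishing [8], so Corollary 7 does not enlarge the largest known gap. The closest precursor of our $t=1$ scheme is the protocol of Montanaro and Shao [9], which samples a coordinate in proportion to its squared regression coefficient. Sampling from the squared calibrated mean works here only when $L\lambda\gtrsim d$, since otherwise noise holds most of the squared mass. Theorem 6 determines what happens beyond that point.

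Polynomial quantum lower bounds for hidden hypermatching and its generalizations [11, 12] use matrix hypercontractivity [10]. They rely on the vanishing of low Fourier levels. In our problem these levels need not vanish, and we control them through the false-positive rate. Our bound on the high levels is a quantitative instance of the $K$-convexity principle [13], obtained from the noncommutative Khintchine inequality [14]. Repeated threshold measurements on one register appear in shadow tomography [16, 17]. Our tests work at a budget where even a relevant feature is rarely flagged. Limits on reusing quantum messages are studied in [18].

## 6 Conclusion

The value of a calibration record depends on when it is read. A record that is converted to source weights in advance is classical, and one feature then costs as much as the whole support. A quantum record measured after the data arrive gives partial recovery at a fraction of that cost. The fraction is governed by the number of coincidences needed to tell a relevant feature from noise, and no encoding improves on coincidence testing by more than a logarithmic factor.

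## A Deferred algorithm

**Input:** the columns $x_1,\dots,x_d$, the register $\psi^{\otimes m}$, and integers $t,r$.

1. For $j=1,\dots,d$, put $u_j=x_j/\|x_j\|$ and $\Pi_j=\mathbf 1[N_{u_j}\ge t]$. Apply the projective measurement $\{\Pi_j,I-\Pi_j\}$, flag $j$ on the first outcome, and keep the resulting state.
2. Return any $r$ flagged features, padding arbitrarily if there are fewer.

To implement a test, rotate $u_j$ to a basis vector in each copy and count its occurrences reversibly. Measure only the threshold bit, then undo the count and the rotations. This takes $\mathrm{poly}(L,m)$ gates. Inverse-polynomial gate accuracy changes the output law by $o(1)$.

## B Proofs

We use two published inequalities.

*Gaussian hypercontractivity* [15]. Let $U_\rho f(y)=\mathbb E[f(g)\mid y]$ for a $\rho$-correlated standard Gaussian pair. For $q\ge2$, $\|U_\rho f\|_q\le\|f\|_{1+(q-1)\rho^2}$. A polynomial $f$ of degree $n$ satisfies $\|f\|_q\le(q-1)^{n/2}\|f\|_2$.

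*Noncommutative Khintchine inequality* [14]. For Hermitian matrices $H_\ell$, independent standard Gaussians $y_\ell$, and an integer $b\ge1$,

$$
\mathbb E\operatorname{tr}\Big(\sum_\ell y_\ell H_\ell\Big)^{2b}\le(2b)^b\operatorname{tr}\Big(\sum_\ell H_\ell^2\Big)^b. \tag{3}
$$

### B.1 Reduction to one column

Generate $V$ as $V'+\varsigma e_J/\sqrt k$. Here $V'$ has $k-1$ uniformly placed entries $\pm k^{-1/2}$, the index $J$ is uniform outside its support, and all signs are uniform. Let

$$
\mathcal W=(E,V',J,(x_j)_{j\ne J}).
$$

Given $\mathcal W$, the vector $a$ has law $N(\mu,\tau^2I)$, where $\tau^{-2}=1+\lambda(k-1)/k$. Marginally, $\mu\sim N(0,(1-\tau^2)I)$. Thus $g=(a-\mu)/\tau$ is standard Gaussian and independent of $\mathcal W$. With $\rho=\tau\sqrt{\lambda/k}$,

$$
x_J=\varsigma\sqrt{\lambda/k}\,\mu+\varsigma\rho g+z_J. \tag{4}
$$

Fix a record and a learner. Given $\mathcal W$, the state of the record is a function $\omega(g)$, and the event $J\in\widehat S$ has a measurement operator $F(x_J)$. Let $P_{\mathcal W}$ be the resulting function in Lemma 4. For a classical record, the trace is a sum over $M$.

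**Lemma 10 (One column suffices).** Under (2),

$$
\mathrm{Prec}_r\le e^2\,\frac kr\left(\mathbb E\,\frac{P_{\mathcal W}(\rho)+P_{\mathcal W}(-\rho)}2+\frac1d\right),
\qquad
\mathbb E P_{\mathcal W}(0)\le\frac{2r}d .
$$

*Proof.* If $x_J$ is replaced by pure noise, the data and record are independent of $J$ given $V'$. Hence $\mathbb E P_{\mathcal W}(0)\le r/(d-k+1)\le 2r/d$.

In the true model, $J$ is uniform on $S$ given $V$ and the learner's output. Therefore $\mathrm{Prec}_r=(k/r)\mathbb Ef$, where $f=\operatorname{tr}(\omega(g)F(x_J))\in[0,1]$.

Let $\mathbb P_1$ be the law obtained by replacing (4) with $x_J=\varsigma\rho g+\sqrt{1-\rho^2}\,z_J$. Then $\mathbb E_1f=\frac12\mathbb E[P_{\mathcal W}(\rho)+P_{\mathcal W}(-\rho)]$. Put $D=d\mathbb P/d\mathbb P_1$ and $q=\log d$.

For the densities $\phi$ of $N(\nu,1)$ and $\phi_1$ of $N(0,1-\rho^2)$, completing the square gives

$$
\int\phi^q\phi_1^{1-q}=\frac{(1-\rho^2)^{q/2}}{\sqrt{1-q\rho^2}}\exp\left(\frac{q(q-1)\nu^2}{2(1-q\rho^2)}\right).
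$$

The $L$ coordinate shifts $\nu$ in (4) are independent $N(0,v)$, with $v=(\lambda/k)(1-\tau^2)\le\lambda^2/k$. Averaging over them yields

$$
\mathbb E_1D^q=\left[\frac{(1-\rho^2)^{q/2}}{\sqrt{1-\kappa}}\right]^L,
\qquad
\kappa=q\rho^2+q(q-1)v\le\frac{q^2\lambda}k\le\frac14 .
$$

Since $-\log(1-\kappa)\le\kappa+\kappa^2$, the logarithm of the bracket is at most $(q^2v+\kappa^2)/2\le q^2\lambda^2/k$. So $\|D\|_{L^q(\mathbb P_1)}\le\exp(qL\lambda^2/k)\le e$.

Hölder's inequality gives $\mathbb Ef\le e(\mathbb E_1f)^{1-1/q}$. Finally, $x^{1-1/\log d}\le e(x+1/d)$ for $x\ge0$. ∎

By Jensen's inequality, the second bound in the lemma also gives, for every $q\ge2$,

$$
\mathbb E\,P_{\mathcal W}(0)^{1-1/q}\le\frac{2r}d\,d^{1/q}. \tag{5}
$$

### B.2 Proof of Theorem 2

Fix $\mathcal W$. Write the conditional probability of $M$ as $\pi_Mf_M(g)$, where $\mathbb Ef_M=1$ and $\sum_M\pi_M=1$. By (1), $\sum_M\pi_M\|f_M\|_\infty\le2^b$. Let $F_M(y)\in[0,1]$ be the probability of selecting $J$. Hölder's inequality gives

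$$
P_{\mathcal W}(\pm\rho)=\sum_M\pi_M\,\mathbb E[F_M\,U_{\pm\rho}f_M]
\le P_{\mathcal W}(0)^{1-1/q}\Big(\sum_M\pi_M\|U_{\pm\rho}f_M\|_q^q\Big)^{1/q}.
$$

Hypercontractivity and $\|f_M\|_1=1$ imply $\|U_{\pm\rho}f_M\|_q\le\|f_M\|_\infty^{(q-1)\rho^2}$. By (2), $q(q-1)\rho^2\le1$, so concavity bounds the last sum by $2^{bq(q-1)\rho^2}$. Therefore

$$
P_{\mathcal W}(\pm\rho)\le P_{\mathcal W}(0)^{1-1/q}\,2^{q\lambda b/k}.
$$

Lemma 10 and (5) finish the proof. ∎

### B.3 Proof of Theorem 3 and Remark 9

Constants in the next two lemmas depend only on $t$. The hypotheses imply $\Lambda,L,m\to\infty$. Condition on $V$ and on a vector $a$ satisfying

$$
0.9L\le\|a\|^2\le1.1L,\qquad \|a\|_1^2\ge0.6\,L\|a\|^2. \tag{6}
$$

Since $2/\pi>0.6$, this event has probability $1-e^{-\Omega(L)}$.

Put $w=a/\|a\|$. The real inner product is the real part of the complex one, so (6) gives $|\langle w,\psi\rangle|^2\ge0.6$. Define

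$$
\eta_j=\begin{cases}\lambda/k,&j\in S,\\ 1/L,&j\notin S,\end{cases}
\qquad p_j=m\eta_j,
\qquad M_{j,h}=\mathbb E(u_ju_j^*)^{\otimes h}.
$$

**Lemma 11 (Moments of a feature direction).** For $1\le h\le t+1$, $\|M_{j,h}\|\le C\eta_j^h$. For $j\in S$, $M_{j,t}\succeq c\,\eta_j^t(ww^*)^{\otimes t}$.

*Proof.* Write $u_j=\zeta w+\sqrt{1-|\zeta|^2}\,v$. The noise is a circular complex Gaussian vector, so $v$ is uniform on the unit sphere of $w^\perp$ and independent of $\zeta$. Moreover,

$$
|\zeta|^2=\frac{|\xi|^2}{|\xi|^2+\chi^2_{L-2}},\qquad \xi=\sqrt\lambda\,V_j\|a\|+\langle w,z_j\rangle,
$$

where the chi-square variable is independent of $\xi$. Hence $\mathbb E|\zeta|^{2i}\le C\eta_j^i$ for $i\le t+1$. If $j\in S$, then with probability tending to one, $\Lambda/2\le|\xi|^2\le2\Lambda$ and $\chi^2_{L-2}\le2L$. On that event $|\zeta|^2\ge\eta_j/8$.

Expand

$$
u_j^{\otimes h}=\sum_{i=0}^h\binom hi^{1/2}\zeta^{h-i}(1-|\zeta|^2)^{i/2}\,J_i\,v^{\otimes i}.
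$$

Here $J_i$ is the normalized sum of all ways to insert $h-i$ copies of $w$. These maps are isometries on $(w^\perp)^{\otimes i}$ with mutually orthogonal ranges.

The law of $v$ is invariant under multiplication by a phase, so cross terms between different $i$ vanish in $M_{j,h}$. Also, $\mathbb E(vv^*)^{\otimes i}$ is the projector onto symmetric tensors divided by its rank, and has norm at most $i!/(L/2-1)^i$. The $i$th block therefore has norm at most $C\eta_j^{h-i}L^{-i}\le C\eta_j^h$.

All blocks are positive semidefinite, and the block $i=0$ equals $\mathbb E|\zeta|^{2h}(ww^*)^{\otimes h}$. This gives the lower bound. ∎

Write $\langle A\rangle_\phi=\langle\phi,A\phi\rangle$.

**Lemma 12 (One test).** Apply test $j$ to a unit vector $\phi$ that is independent of $z_j$, and let $\phi'$ be the resulting state. Suppose $p_j\le c_1$ for a sufficiently small constant $c_1\le1$. Averaging over $z_j$ and the outcome:

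1. The flag probability is at most $Cp_j^t$.
2. If $j\in S$ and $\langle N_\psi\rangle_\phi\ge0.99m$, the flag probability is at least $c_2p_j^t$.
3. $\big|\mathbb E\langle N_\psi\rangle_{\phi'}-\langle N_\psi\rangle_\phi\big|\le Cp_j^t$.

*Proof.* Write $u=u_j$ and $\Pi=\Pi_j$. We have $\binom{N_u}h=\sum_{|I|=h}(uu^*)^{\otimes I}$, where $I$ ranges over sets of copies. By Lemma 11,

$$
\mathbb E\binom{N_u}h\preceq Cp_j^h\,I\qquad(1\le h\le t+1). \tag{7}
$$

Checking each integer eigenvalue of $N_u$ shows

$$
\binom{N_u}t-t\binom{N_u}{t+1}\preceq\Pi\preceq\binom{N_u}t. \tag{8}
$$

The first claim follows.

For the second, average the $m$ one-copy reduced states of $\phi$. The result has weight at least $0.99$ on $\psi$, so its trace distance from $\psi\psi^*$ is at most $0.1$. Its weight on $w$ is therefore at least $0.5$, that is, $\langle N_w\rangle_\phi\ge m/2$. Since $0\preceq N_w\preceq m$, the eigenvalues $N_w\ge m/4$ carry weight at least $1/3$. Thus $\langle\binom{N_w}t\rangle_\phi\ge cm^t$. Lemma 11 gives $\mathbb E\binom{N_u}t\succeq c\eta_j^t\binom{N_w}t$. By (7) and (8), the flag probability is at least $cp_j^t-Cp_j^{t+1}$, which suffices for small $c_1$.

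For the third, fix $u$. Averaged over the two outcomes, the change in $\langle N_\psi\rangle$ is

$$
\Delta=-2\operatorname{Re}\langle\Pi\phi,N_\psi(I-\Pi)\phi\rangle .
$$

Write $\psi=\beta u+v'$ with $v'\perp u$. The only part of $N_\psi$ that raises $N_u$ is $\beta\sum_i(uv'^*)_i$, and it raises it by one. Let $\phi_I$ be the component of $\phi$ in which exactly the copies in $I$ lie along $u$, and put $\pi_h=\sum_{|I|=h}\|\phi_I\|^2$. Then

$$
|\Delta|\le2|\beta|\sum_{|I|=t-1}\sum_{i\notin I}\|\phi_{I\cup\{i\}}\|\,\|\phi_I\|
\le t\,\pi_t+m|\beta|^2\pi_{t-1}.
$$

Now $\pi_h\le\langle\binom{N_u}h\rangle_\phi$, so the first term has mean at most $Cp_j^t$. For the second term,

$$
\mathbb E\big[|\beta|^2(uu^*)^{\otimes(t-1)}\big]=(\psi^*\otimes I)\,M_{j,t}\,(\psi\otimes I)
$$

has norm at most $C\eta_j^t$. That term therefore has mean at most $Cm\binom m{t-1}\eta_j^t\le Cp_j^t$. ∎

**Completing the proof.** Put $p=m\lambda/k$. Choose $K\ge1$ with $c_2K^t\ge2$ and $e^{-c_2K^t/8}\le\delta/2$. Then choose the constant $c$ in the theorem so that $r\le ck$ implies $p\le c_1$. For large $d$ we have $p_j\le p$, $m=pL/\Lambda\le L$, and

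$$
K^tr\le kp^t\le(2K)^tr,\qquad \sum_{j\notin S}p_j^t\le\frac{dp^t}{\Lambda^t}=o(r).
$$

Let $\phi_j$ be the state after $j$ tests. It is determined by the first $j$ columns and outcomes, and is independent of $z_{j+1}$. Put $Y_j=m-\langle N_\psi\rangle_{\phi_j}$, so that $Y_j\ge0$ and $Y_0=0$. By Lemma 12, $Y_j+C\sum_{i>j}p_i^t$ is a nonnegative supermartingale. The maximal inequality gives

$$
\mathbb P\big(\max_jY_j>0.01m\big)\le\frac{100C}m\sum_jp_j^t=O(\lambda p^{t-1})=o(1). \tag{9}
$$

Until $Y_j$ exceeds $0.01m$, each relevant feature is flagged with conditional probability at least $c_2p^t$. By coupling with independent trials and Chernoff's bound, fewer than $r$ relevant features are flagged with probability at most

$$
o(1)+\mathbb P\big(\mathrm{Bin}(k,c_2p^t)<r\big)\le o(1)+\delta/2 .
$$

The expected number of irrelevant flags is $o(r)$, so it exceeds $\delta r$ with probability $o(1)$. This proves Theorem 3.

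For Remark 9, run the same supermartingale through $n$ tasks. The bound in (9) becomes $O(nr/m)=o(1)$. Since $n\le L$, condition (6) holds for all tasks with probability $1-o(1)$. The counting argument then applies to each task. ∎

### B.4 Proof of Lemma 4

Expand $\omega$ and $F$ in the orthonormal Hermite polynomials $h_\nu$, $\nu\in\mathbb N^L$. Then

$$
P(\rho)=\sum_{n\ge0}c_n\rho^n,\qquad c_n=\sum_{|\nu|=n}\operatorname{tr}(\widehat\omega_\nu\widehat F_\nu).
$$

The series converges absolutely for $|\rho|\le1$ by Cauchy–Schwarz. We bound $c_n$ in two ways.

**A bound from the false-positive rate.** Take $g,y$ independent, and put $K_n(g,y)=\sum_{|\nu|=n}h_\nu(g)h_\nu(y)$. Then

$$
c_n=\mathbb E\big[\operatorname{tr}(\omega(g)F(y))\,K_n(g,y)\big].
$$

The trace lies in $[0,1]$ and has mean $P(0)$. The polynomial $K_n$ has degree $2n$, and $\|K_n\|_2^2=\binom{L+n-1}n\le L^n$. Hölder's inequality and hypercontractivity give

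$$
|c_n|\le P(0)^{1-1/q}\,q^nL^{n/2}. \tag{10}
$$

**A bound from the number of qubits.** For a Hermitian-valued function $H$ of a standard Gaussian vector $y$, let $\mathcal PH=\sum_\ell y_\ell H_\ell$ be its linear part, where $H_\ell=\mathbb E[y_\ell H]$. Bessel's inequality, applied to $H\phi$ for each vector $\phi$, gives $\sum_\ell H_\ell^2\preceq\mathbb EH^2$. The map $A\mapsto\operatorname{tr}A^b$ is increasing and convex on positive semidefinite matrices. Hence (3) implies

$$
\mathbb E\operatorname{tr}(\mathcal PH)^{2b}\le(2b)^b\,\mathbb E\operatorname{tr}H^{2b}. \tag{11}
$$

For $n\ge1$, define functions of $n$ Gaussian vectors by

$$
\widetilde\omega=\omega\Big(\frac{g^1+\dots+g^n}{\sqrt n}\Big),\qquad
\widetilde F=F\Big(\frac{y^1+\dots+y^n}{\sqrt n}\Big).
$$

If the pairs $(g^i,y^i)$ are independent with correlations $\rho_i$, then

$$
\mathbb E\operatorname{tr}(\widetilde\omega\widetilde F)=P\Big(\frac{\rho_1+\dots+\rho_n}n\Big).
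$$

Let $G=\mathcal P_1\cdots\mathcal P_n\widetilde F$, where $\mathcal P_i$ acts on the $i$th vector. Comparing coefficients of $\rho_1\cdots\rho_n$ gives

$$
\frac{n!}{n^n}\,c_n=\mathbb E\operatorname{tr}\big(\widetilde\omega(g^1,\dots,g^n)\,G(g^1,\dots,g^n)\big).
$$

Because $\widetilde\omega$ is a density matrix, the right side is at most $\mathbb E\|G\|$ in absolute value.

Apply (11) to each of the $n$ vectors in turn, with the others fixed. Since $\operatorname{tr}\widetilde F^{2b}\le2^b$, we obtain $\mathbb E\operatorname{tr}G^{2b}\le(2b)^{bn}2^b$. Thus $\mathbb E\|G\|\le\sqrt2\,(2b)^{n/2}$. Using $n^n/n!\le e^n$ and $2e^2<15$,

$$
|c_n|\le\sqrt2\,(15b)^{n/2}. \tag{12}
$$

**Combining the bounds.** If $30b\rho^2>1$, the lemma is trivial. Otherwise, write its left side as $\sum_ic_{2i}\rho^{2i}$. By (10), the terms with $i<t$ contribute at most $P(0)^{1-1/q}(1+q^2L\rho^2)^{t-1}$. By (12), the remaining terms contribute at most $2\sqrt2\,(15b\rho^2)^t$. ∎

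### B.5 Proof of Theorem 5

Apply Lemma 4 to $P_{\mathcal W}$ with $q=\log d$, and use $\rho^2\le\lambda/k$. By (5),

$$
\mathbb E\,\frac{P_{\mathcal W}(\rho)+P_{\mathcal W}(-\rho)}2
\le\frac{2er}d(1+\Lambda\log^2d)^{t-1}+3\Big(\frac{30\lambda b}k\Big)^t.
$$

Substitute this into Lemma 10. ∎

### B.6 Proof of Theorem 6 and Corollary 7

The hypotheses of Theorem 6 give $\lambda\le1/(\Lambda\log d)\to0$, and (2) holds for large $d$.

**Classical records.** Theorem 2 with $q=2/(1-\alpha)$ gives $\mathrm{Prec}_r\le d^{-(1-\alpha)/2+o(1)}2^{q\lambda b/k}$. Hence $b_{\rm cl}(r)\gtrsim k\log d/\lambda$.

For the upper bound, record the signs of $b=\lceil Ck\log d/\lambda\rceil$ sources. There are enough sources because $\Lambda\gg\log d$. These signs give weights with aligned mass $sb$ and aligned source count $b$. By [1, Theorem 4], for large $C$, top-$k$ thresholding of the weighted mean has overlap at least $0.9$ with $V$, with probability at least $0.9$. A random $r$-subset of its support has precision at least $0.81$.

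**Quantum records.** We have $\gamma(t-1)<1-\alpha<\gamma t$. The first inequality makes the first term in Theorem 5 tend to zero. Precision $1/2$ then forces $b\gtrsim(k/\lambda)(r/k)^{1/t}$.

The second inequality gives $\Lambda^tk/d\to\infty$. Theorem 3 with $\delta=0.1$ proves the upper bound for $r\le ck$. For larger $r$, use the classical string above.

**The corollary.** Its parameters satisfy (2), and $\Lambda k/d\sim\log d$. Theorem 3 with $t=r=1$ and $\delta=0.01$ uses $O(\log^4d)$ copies. Theorem 2 with $q=\log d$ gives the classical bound, because $q\lambda b/k=O(1)$. ∎

### B.7 Proof of Theorem 8

**Part (a).** Let $r=\lceil C_1k^2\log d/(L\lambda^2)\rceil$ for a large constant $C_1$. Then $r\to\infty$ and $r=o(k)$. Split the sources into three groups of nearly equal size.

On the first group, Theorem 3 with $\delta=0.05$ uses the stated number of qubits. With probability at least $0.95$, it returns a set $A$ of size $r$ with $|A\cap S|\ge r/2$.

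On the second group, let $\widehat v$ be the top eigenvector of the sample covariance restricted to $A$. With probability $1-o(1)$, the covariance error is $O(\sqrt{r/L})$ in operator norm. The population eigengap is at least $\lambda r/(2k)$, and the ratio of error to gap is $O(1/\sqrt{\log d})$. The Davis–Kahan bound gives $|\langle\widehat v,V\rangle|\ge\frac12\sqrt{r/k}$.

Let $\widehat\Sigma$ be the sample covariance of the third group. The vector $(\widehat\Sigma-I)\widehat v$ has conditional mean $\lambda\langle\widehat v,V\rangle V$, whose nonzero entries have magnitude at least $\frac12\sqrt{C_1\log d/L}$. By Bernstein's inequality, with probability $1-o(1)$ all $d$ entries are within $C\sqrt{\log d/L}$ of their means. For large $C_1$, the top $k$ entries and their signs give $\pm V$.

For part (b) we need a strong data-processing inequality of a standard kind, which we prove for completeness.

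**Lemma 13 (Contraction).** Let $Q$ be a $b$-qubit record and $\Xi=XV$. For each value of $E$, the Holevo information satisfies $I(Q;\Xi)\le\lambda b$ bits.

*Proof.* First consider one source, with states $\bar\omega\pm\Delta$ for its two signs. Let $\mathsf S$ be von Neumann entropy in nats, and put

$$
h(x)=\mathsf S(\bar\omega)-\tfrac12\mathsf S(\bar\omega+x\Delta)-\tfrac12\mathsf S(\bar\omega-x\Delta).
$$

As $R\to\infty$, $\int_0^R\log\det(\omega+yI)\,dy=\mathsf S(\omega)+C_R+o(1)$, with $C_R$ independent of the density matrix $\omega$. Consequently,

$$
h(x)=-\frac12\int_0^\infty\log\det(I-x^2\Delta_y^2)\,dy,
\qquad
\Delta_y=(\bar\omega+yI)^{-1/2}\Delta(\bar\omega+yI)^{-1/2}.
$$

This is convex in $x^2$ and vanishes at zero, so $h(x)\le x^2h(1)$.

The variable $\Xi_1$ is $\sqrt\lambda\,a_1$ plus standard noise. Thus $U=\mathbb E[\sigma_1\mid\Xi_1]$ is symmetric, and Gaussian maximal correlation gives $\mathbb EU^2\le\lambda/(1+\lambda)$. Therefore $I(Q;\Xi_1)=\mathbb Eh(U)\le\lambda I(Q;\sigma_1)$.

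For $L$ sources, apply this conditionally and use the chain rule:

$$
I(Q;\Xi)\le\lambda\sum_\ell I(Q;\sigma_\ell\mid\Xi_{<\ell})
\le\lambda\sum_\ell I(Q;\sigma_\ell\mid\sigma_{<\ell})=\lambda I(Q;\sigma).
$$

The middle step is data processing, together with independence of the sources. Finally, $I(Q;\sigma)$ is at most $b$ bits. ∎

**Part (b).** Let $\bar\omega_E$ be the record averaged over $\sigma$. It can be prepared by encoding fresh random signs. Given $(X,V,E)$, the true conditional state of the record depends only on $(\Xi,E)$. By Lemma 13, its relative entropy from $\bar\omega_E$ has mean at most $\lambda b$ bits.

Two applications of Markov's inequality show that, with probability at least $0.7$, this relative entropy is at most $10\lambda b$ and the conditional success probability is at least $1/2$. On that event, let $p_0$ be the success probability when the learner is given $\bar\omega_E$ instead. Data processing gives $\frac12\log_2(1/p_0)-1\le10\lambda b$, so $p_0\ge2^{-20\lambda b-2}$.

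Sample $E$ once, and run the learner on $\lceil2^{20\lambda b+5}\rceil$ independent copies of $\bar\omega_E$. The outputs include $\pm V$ with probability at least $0.7(1-e^{-8})>0.69$. Return the output $v\in\mathcal V_{d,k}$ that maximizes $\|Xv\|^2$.

A chi-square tail bound and a union bound give, with probability $1-o(1)$,

$$
\sup_{v\in\mathcal V_{d,k}}\left|\frac{\|Xv\|^2}L-1-\lambda\langle v,V\rangle^2\right|=O\Big(\sqrt{\frac{k\log d}L}\Big)=o(\lambda).
$$

The returned vector therefore has overlap $1-o(1)$ with $V$, with probability at least $2/3$. ∎

## C Limitations

We count the size of the stored record, not the effort of acquiring it. The quantum construction assumes exact relative signs and noiseless storage, whereas the lower bounds also cover noisy records. Theorem 6 leaves a factor $\log d$ in the quantum cost and excludes the edges of the steps, where $(1-\alpha)/\gamma$ is an integer. In the hard window, optimality is conditional and is shown only for $t=1$, and we prove no separate classical lower bound there. As in the main results of [1], the analysis uses Gaussian amplitudes, isotropic noise, and signals with equal nonzero magnitudes.
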